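# Optimal Conditioning of Birkhoff-type Collocation Bases of Low Kronecker Rank in Multiple Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, the Birkhoff basis makes Legendre–Gauss–Lobatto collocation well conditioned. Its tensor powers do not, and the recent multidimensional preconditioners of Li, Gao, Jiao and Wang are no longer tensor products. We ask how much can be achieved by *any* tensor-product basis, or by a sum of $r$ of them. We consider the Dirichlet problem for $-\sum_k a_k(x_k)\partial_k^2$ on $(-1,1)^d$, $d\ge2$, with coefficients between two positive constants. The one-dimensional factors of the basis are arbitrary complex matrices, and the equations may be multiplied by one arbitrary Kronecker product. For fixed $r$, we prove that the best $2$-norm condition number at degree $N$ has exact order $N^{4(d-1)/(dr)}$. A diagonally scaled sum of shifted Birkhoff bases attains this order, and the much larger Tucker format with $r$ factors per direction cannot improve it. Bounded condition numbers are possible if and only if $r$ grows at least like $\log N$. For the Laplacian, we find the exact optimum for $r=1$, and we show that in two dimensions the optimum for each fixed $r$ is asymptotic to $\frac14(2N^2/\pi^2)^{1/r}$.

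## 1. Introduction

Spectral collocation is easy to set up, but for second-order problems its condition number grows like $N^4$ with the degree $N$. Wang, Samson and Zhao [19] removed this growth in one dimension by a change of basis. The nodal matrix $\mathbf B$ of their Birkhoff basis is the inverse of the second-order differentiation matrix $\mathbf D^{(2)}$. Li, Gao, Jiao and Wang [10, Remark 3.2] showed that the basis $\mathbf B\otimes\mathbf B$ brings no such gain in two dimensions. They turned instead to a stable form of fast diagonalisation, in which one-dimensional transforms are coupled through a non-separable diagonal matrix.

Their negative observation concerns one particular basis. Could a better chosen tensor-product basis, or a sum of a few, do what the Birkhoff basis does in one dimension? If not, how close can it come?

To make the question precise, put $n=N-1$ and collocate

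$$
\mathcal L_0=-\sum_{k=1}^d a_k(x_k)\,\partial_k^2,\qquad 0<\alpha\le a_k\le\beta,
$$

with homogeneous Dirichlet conditions, at the interior Legendre–Gauss–Lobatto (LGL) points. The resulting matrix is the Kronecker sum

$$
\mathbf K=\sum_{k=1}^d\mathbf I\otimes\cdots\otimes\mathbf A_k\otimes\cdots\otimes\mathbf I, \tag{1.1}
$$

where $\mathbf A_k=-\mathbf C_k\mathbf D^{(2)}$ and the diagonal matrix $\mathbf C_k$ holds the nodal values of $a_k$. A change of basis, or equivalently a right preconditioner, is an invertible matrix $\mathbf P$. It has *Kronecker rank* at most $r$ if it is a sum of $r$ Kronecker products of $n\times n$ matrices. We study

$$
\kappa_r^\star=\inf\Big\{\kappa_2(\mathbf Z\mathbf K\mathbf P):\ \mathbf Z=\bigotimes_{k=1}^d\mathbf Z_k,\quad \mathbf P=\sum_{s=1}^r\bigotimes_{k=1}^d\mathbf P_{s,k}\Big\}, \tag{1.2}
$$

where the factors are arbitrary complex matrices for which $\mathbf Z$ and $\mathbf P$ are invertible. The matrix $\mathbf Z$ allows for quadrature weights or any tensor-product test basis.

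Most related results are upper bounds. The alternating direction implicit (ADI) method [14, 18] gives separated approximations of $\mathbf K^{-1}$ in two dimensions, and its errors are governed by Zolotarev numbers [2]. Exponential sums [3, 7] work in every dimension and yield uniform preconditioners of logarithmic rank [1]. Approximate inverses with unrestricted Kronecker factors are computed in [17].

The closest lower bound is due to Moussa [12]. He proved that the best relative approximation of $1/(\lambda+\mu)$ by $r$ products of real scalar functions is given by a Zolotarev number. This covers two-dimensional preconditioners whose factors are real functions of the $\mathbf A_k$ and for which $\mathbf K\mathbf P$ has positive spectrum. More recently, [8] computed exact ranks of powers of two-factor Kronecker sums, and [11] gave certificates for preconditioning by one positive definite Kronecker product.

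Two difficulties remain in (1.2). The factors need not commute with the $\mathbf A_k$, and $\mathbf Z\mathbf K\mathbf P$ may be close to any unitary matrix. Moreover, for $d\ge3$, a reduction to two groups of variables loses the correct exponent. To our knowledge, the order of $\kappa_r^\star$ for general $r$ has not been determined before. Our results are as follows.

**(i)** For all $d\ge2$, $N\ge2$ and $r\ge1$,

$$
c\,r^{-3d/2}\,N^{\frac{4(d-1)}{dr}}\ \le\ \kappa_r^\star\ \le\ C\,N^{\frac{4(d-1)}{dr}}, \tag{1.3}
$$

where $c,C>0$ depend only on $d$ and $\beta/\alpha$; see Corollary 4.5. The lower bound persists if $\mathbf P$ combines all $r^d$ products of $r$ matrices in each direction. The upper bound uses only a diagonal $\mathbf Z$.

**(ii)** We have $\kappa_r^\star\ge cN^{2/r}$ with $c$ independent of $r$ as well; see Theorem 3.3. Together with (1.3), this shows that Kronecker rank of order $\log N$ is necessary and sufficient for bounded condition numbers.

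**(iii)** For the Laplacian we determine sharp constants. Theorem 2.3 gives $\kappa_1^\star$ exactly, and $\kappa_1^\star\sim d^{-1}(N/\pi)^{4(d-1)/d}$. An optimal tensor-product basis interpolates $-u''+pu$ in place of $u''$, for an explicit shift $p$. In two dimensions, Theorem 3.4 gives $\kappa_r^\star\sim\frac14(2N^2/\pi^2)^{1/r}$ for every fixed $r$.

The table shows the resulting orders of growth for the Laplacian, after diagonal scaling.

| | Birkhoff basis $\mathbf B^{\otimes d}$ | best for $r=1$ | best for $r=2$ | best for $r=4$ |
|---|---|---|---|---|
| $d=2$ | $N^4$ | $N^2$ | $N$ | $N^{1/2}$ |
| $d=3$ | $N^8$ | $N^{8/3}$ | $N^{4/3}$ | $N^{2/3}$ |

Section 2 develops two tools and settles the case $r=1$. Section 3 treats two dimensions, and Section 4 treats arbitrary dimension. Section 5 lists what remains open. The Appendix proves the one-dimensional spectral lemma.

Throughout, matrices are written in bold, and $\|\cdot\|$ is the Euclidean norm of a vector. We write $\kappa_2$ for the ratio of the extreme singular values, $\rho$ for the spectral radius, and $t_+=\max(t,0)$. The Legendre polynomial of degree $N$ is $L_N$, and $\mathbb P_N^0$ is the space of polynomials of degree at most $N$ that vanish at $\pm1$. The symbols $\sim$ and $o(1)$ refer to $N\to\infty$.

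## 2. Two tools for estimating the optimal condition number

The first tool says that the spectrum of $\mathbf D^{(2)}$ has no large gaps on a logarithmic scale. The second converts (1.2) into a problem of separated approximation on that spectrum.

### 2.1. Distribution of the one-dimensional eigenvalues

Let $\mathbf W$ be the diagonal matrix of interior LGL weights. By [10, Lemma 2.1] and its proof, $\mathbf W\mathbf D^{(2)}$ is symmetric, and

$$
-\boldsymbol u^\intercal\mathbf W\mathbf D^{(2)}\boldsymbol u=\int_{-1}^1(u')^2\,\mathrm dx \tag{2.1}
$$

for every real $u\in\mathbb P_N^0$ with interior nodal vector $\boldsymbol u$. Hence $\mathbf S=-\mathbf W^{1/2}\mathbf D^{(2)}\mathbf W^{-1/2}$ is symmetric positive definite. Denote its eigenvalues by $\eta_1\le\cdots\le\eta_n$.

**Lemma 2.1.** *The eigenvalues of $-\mathbf D^{(2)}$ have the following properties.*

*(a) $\eta_1\to\pi^2/4$ and $\eta_n\sim N^4/(4\pi^2)$.*

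*(b) There is an absolute constant $\Gamma_0$ such that every $t\in[\eta_1,\eta_n]$ is within a factor $\Gamma_0$ of an eigenvalue.*

*(c) If $t_N\to\infty$ and $t_N/N^4\to0$, there is an eigenvalue equal to $(1+o(1))t_N$.*

Part (a) is known; compare [10, Section 2.1] and the references there. All three parts are proved in the Appendix.

From now on, $\mathbf K$ is any Kronecker sum (1.1) with $d\ge2$ that satisfies the following conditions, for some $0<\lambda_-\le\lambda_+$ and $\Gamma\ge1$.

- **(A1)** Each $\mathbf J_k\mathbf A_k\mathbf J_k^{-1}$ is real symmetric for some invertible $\mathbf J_k$, and the spectrum $\Lambda_k$ of $\mathbf A_k$ lies in $[\lambda_-,\lambda_+]$.
- **(A2)** For each $k$ and each $t\in[\lambda_-,\lambda_+]$, the set $\Lambda_k$ meets $[t/\Gamma,\Gamma t]$.

We put

$$
R=\lambda_+/\lambda_-,\qquad \mathbf J=\mathbf J_1\otimes\cdots\otimes\mathbf J_d,\qquad \Lambda=\Lambda_1\times\cdots\times\Lambda_d,
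$$

and write $|\boldsymbol\lambda|=\lambda_1+\cdots+\lambda_d$.

For the collocation matrix, take $\mathbf J_k=\mathbf W^{1/2}\mathbf C_k^{-1/2}$, as in [10, Theorem 2.1]. Then $\mathbf J_k\mathbf A_k\mathbf J_k^{-1}=\mathbf C_k^{1/2}\mathbf S\mathbf C_k^{1/2}$. By the min–max principle, its $j$th eigenvalue lies in $[\alpha\eta_j,\beta\eta_j]$. Thus (A1)–(A2) hold with

$$
\lambda_-=\alpha\eta_1,\qquad\lambda_+=\beta\eta_n,\qquad\Gamma=\Gamma_0\frac\beta\alpha,\qquad R\sim\frac\beta\alpha\Big(\frac N\pi\Big)^4. \tag{2.2}
$$

### 2.2. Reduction to separated approximation

**Lemma 2.2.** *Assume (A1).*

*(a) If $f(\boldsymbol\lambda)=\sum_{s=1}^r\prod_kf_{s,k}(\lambda_k)$ is positive on $\Lambda$, then*

$$
\kappa_r^\star\le\frac{\max_\Lambda|\boldsymbol\lambda|f(\boldsymbol\lambda)}{\min_\Lambda|\boldsymbol\lambda|f(\boldsymbol\lambda)}.
$$

*The right side is the condition number for $\mathbf Z=\mathbf J$ and $\mathbf P=\sum_s\bigotimes_k\big(f_{s,k}(\mathbf A_k)\mathbf J_k^{-1}\big)$.*

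*(b) Let $\mathbf Z=\bigotimes_k\mathbf Z_k$ and $\mathbf P$ be invertible, and let $\kappa=\kappa_2(\mathbf Z\mathbf K\mathbf P)$. After multiplying $\mathbf P$ by a constant, there are row vectors $\boldsymbol u_k(\lambda)$, $\lambda\in\Lambda_k$, such that*

$$
F(\boldsymbol\lambda)=\big(\boldsymbol u_1(\lambda_1)\otimes\cdots\otimes\boldsymbol u_d(\lambda_d)\big)\mathbf P
$$

*satisfies*

$$
1\le|\boldsymbol\lambda|\,\|F(\boldsymbol\lambda)\|\le\kappa,\qquad\boldsymbol\lambda\in\Lambda. \tag{2.3}
$$

*Proof.* In (a), the matrix $\mathbf J\mathbf K\mathbf P$ is orthogonally diagonalisable with eigenvalues $|\boldsymbol\lambda|f(\boldsymbol\lambda)$.

For (b), scale $\mathbf P$ so that the singular values of $\mathbf Z\mathbf K\mathbf P$ lie in $[1,\kappa]$. Choose left eigenvectors with $\boldsymbol u_k(\lambda)\mathbf A_k=\lambda\boldsymbol u_k(\lambda)$ and $\|\boldsymbol u_k(\lambda)\mathbf Z_k^{-1}\|=1$. Then $\boldsymbol w=\bigotimes_k\big(\boldsymbol u_k(\lambda_k)\mathbf Z_k^{-1}\big)$ is a unit row vector, and $\boldsymbol w\mathbf Z\mathbf K\mathbf P=|\boldsymbol\lambda|F(\boldsymbol\lambda)$. ∎

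Upper bounds therefore need only scalar functions. Lower bounds must deal with the vector-valued function $F$, of which only the norm is controlled.

Our constructions use the *shifted Birkhoff basis*. For $p>0$, it consists of the polynomials $B_j^{p}\in\mathbb P_N^0$ for which $-a_k(B_j^{p})''+pB_j^{p}$ equals $\delta_{ij}$ at the $i$th interior node. Its nodal matrix is

$$
(\mathbf A_k+p\mathbf I)^{-1}=\mathbf B(p\mathbf B-\mathbf C_k)^{-1}. \tag{2.4}
$$

Products of such resolvents are the approximate factorisations familiar from ADI methods [14]. We close this section by showing that one of them is the best tensor-product basis of all.

**Theorem 2.3.** *Assume (A1), and suppose that $\lambda_-<\lambda_+$ both belong to every $\Lambda_k$. Then*

$$
\kappa_1^\star=\max_{0\le j\le d}\frac{jR+d-j}{d\,R^{j/d}}. \tag{2.5}
$$

*The optimum is attained by $\mathbf Z=\mathbf J$ and $\mathbf P=\big(\bigotimes_k(\mathbf A_k+p\mathbf I)^{-1}\big)\mathbf J^{-1}$, where $p>0$ solves*

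$$
\frac{\lambda_++p}{\lambda_-+p}=R^{1/d}.
$$

*For the LGL Laplacian, $\kappa_1^\star\sim d^{-1}(N/\pi)^{4(d-1)/d}$.*

*Proof.* For $r=1$, the function $\|F\|$ is a product of functions of one variable. Consider the vertices of $[\lambda_-,\lambda_+]^d$ with exactly $j$ coordinates equal to $\lambda_+$. The geometric mean of $\|F\|$ over these vertices is

$$
\|F(\lambda_-,\dots,\lambda_-)\|^{1-j/d}\,\|F(\lambda_+,\dots,\lambda_+)\|^{j/d}.
$$

By (2.3), it is at least $(d\lambda_-R^{j/d})^{-1}$ and at most $\kappa/(\lambda_-(jR+d-j))$. This proves the lower bound in (2.5).

Conversely, $|\boldsymbol\lambda|\prod_k(\lambda_k+p)^{-1}$ is a fractional linear, hence monotone, function of each variable separately. Its extrema on the cube therefore occur at vertices. At the vertices just considered, it equals

$$
\frac{d\lambda_-}{(\lambda_-+p)^d}\cdot\frac{jR+d-j}{d\,R^{j/d}}.
$$

The second factor is at least $1$ by the arithmetic–geometric mean inequality. Lemma 2.2(a) now gives equality in (2.5). For large $R$ the term $j=1$ dominates, and the last assertion follows from (2.2). ∎

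**Remark 2.1.** For the two-dimensional Laplacian, the optimal shift is $p=\sqrt{\eta_1\eta_n}\sim N^2/4$. The unshifted choice $p=0$ gives the condition number $R^{d-1}$ in $d$ dimensions. This agrees with the orders $N^4$ and $N^8$ reported in [10].

## 3. Optimal conditioning in two dimensions

With two factors, $\|F\|^2$ is the trace of a product of positive semidefinite $r\times r$ matrices. We first show that an $(r+1)\times(r+1)$ array of this form cannot be too close to diagonal.

### 3.1. A diagonal dominance lemma

**Lemma 3.1.** *Let $\mathbf G_0,\dots,\mathbf G_r$ and $\mathbf H_0,\dots,\mathbf H_r$ be Hermitian positive semidefinite $r\times r$ matrices. Put $m_{ij}=(\operatorname{tr}\mathbf G_i\mathbf H_j)^{1/2}$, and assume that all $m_{ii}>0$. Define $\mathbf E$ by*

$$
E_{ii}=0,\qquad E_{ij}=\frac{m_{ij}}{\sqrt{m_{ii}m_{jj}}}\quad(i\ne j).
$$

*Then $\rho(\mathbf E)\ge1$.*

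When all the matrices have rank one, this is the classical nonsingularity of generalised diagonally dominant matrices. See [6] for that case and its relation to positive semidefinite rank. For the general case we combine the Frobenius–Procesi trace identity [15] with the induction behind Shearer's form of the local lemma [16].

*Proof.* Put $\mathbf X_i=\mathbf H_i\mathbf G_i/m_{ii}^2$, so that $\operatorname{tr}\mathbf X_i=1$. For a cycle $\gamma=(i_1\cdots i_l)$ of length $l\ge2$, set

$$
w(\gamma)=\operatorname{tr}(\mathbf X_{i_1}\cdots\mathbf X_{i_l}),\qquad e(\gamma)=E_{i_1i_2}\cdots E_{i_li_1}.
$$

Inside the trace, regroup the product into the factors $\mathbf H_{i_j}^{1/2}\mathbf G_{i_j}^{1/2}$ and $\mathbf G_{i_j}^{1/2}\mathbf H_{i_{j+1}}^{1/2}$, with $i_{l+1}=i_1$. Their Frobenius norms are $m_{i_ji_j}$ and $m_{i_ji_{j+1}}$. The trace of a product of two or more matrices is bounded by the product of their Frobenius norms. Hence $|w(\gamma)|\le e(\gamma)$.

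For $T\subseteq\{0,\dots,r\}$, define

$$
z(T)=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{\gamma\in\sigma}w(\gamma),\qquad\delta(T)=\det(\mathbf I-\mathbf E)_{T,T}.
$$

Here $\sigma$ runs over the permutations of $T$, and $\gamma$ over its cycles of length at least two. We set $z(\emptyset)=\delta(\emptyset)=1$.

For the full index set, $z$ is the trace of $\mathbf X_0\otimes\cdots\otimes\mathbf X_r$ composed with the signed sum of all permutations of the tensor factors. This signed sum vanishes on $(\mathbb C^r)^{\otimes(r+1)}$. Therefore $z(\{0,\dots,r\})=0$.

Suppose that $\rho(\mathbf E)<1$. Since $\mathbf E$ is nonnegative, every principal submatrix also has spectral radius below $1$, so every $\delta(T)>0$. Expanding along the cycle that contains a given $i\in T$ yields

$$
|z(T)|\ge|z(T\setminus i)|-\sum_{\gamma\ni i}e(\gamma)\,|z(T\setminus\gamma)|,\qquad
\delta(T)=\delta(T\setminus i)-\sum_{\gamma\ni i}e(\gamma)\,\delta(T\setminus\gamma),
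$$

where the sums run over cycles in $T$ of length at least two.

Let $h(T)=|z(T)|/\delta(T)$. We claim that $h(T)\ge h(T\setminus i)$ for all $i\in T$. By induction on $|T|$, we may use $h(T\setminus\gamma)\le h(T\setminus i)$. The two expansions then give $|z(T)|\ge h(T\setminus i)\delta(T)$, which is the claim. Consequently $h(\{0,\dots,r\})\ge h(\emptyset)=1$, a contradiction. ∎

### 3.2. Necessity of logarithmic rank

The argument applies equally when $d$ directions are divided into two nonempty groups. We say that $\mathbf P$ has *rank at most $r$ across a cut* if, for such a division, $\mathbf P=\sum_{s=1}^r\mathbf P_s'\otimes\mathbf P_s''$ with the two factors acting on the two groups. This holds whenever $\mathbf P$ has Kronecker rank at most $r$, or at least one tensor-train rank at most $r$.

**Proposition 3.2.** *Assume (A1). Let $\mathbf Z=\bigotimes_k\mathbf Z_k$ and $\mathbf P$ be invertible, with $\mathbf P$ of rank at most $r$ across a cut. Choose $\boldsymbol\lambda^0,\dots,\boldsymbol\lambda^r\in\Lambda$, and let $\mu_i$ and $\nu_i$ be the sums of the coordinates of $\boldsymbol\lambda^i$ in the two groups. Define $\mathbf M$ by*

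$$
M_{ii}=0,\qquad M_{ij}=\frac{\sqrt{(\mu_i+\nu_i)(\mu_j+\nu_j)}}{\mu_i+\nu_j}\quad(i\ne j).
$$

*Then $\kappa_2(\mathbf Z\mathbf K\mathbf P)\ge1/\rho(\mathbf M)$.*

*Proof.* Evaluate $F$ with the first group of coordinates taken from $\boldsymbol\lambda^i$ and the second from $\boldsymbol\lambda^j$. The value has the form $\sum_s\boldsymbol x_{i,s}\otimes\boldsymbol y_{j,s}$ with row vectors $\boldsymbol x_{i,s},\boldsymbol y_{j,s}$. Its squared norm is $m_{ij}^2=\operatorname{tr}\mathbf G_i\mathbf H_j$ for the Gram matrices

$$
(\mathbf G_i)_{st}=\boldsymbol x_{i,s}\boldsymbol x_{i,t}^*,\qquad(\mathbf H_j)_{ts}=\boldsymbol y_{j,s}\boldsymbol y_{j,t}^*.
$$

By (2.3), $1\le(\mu_i+\nu_j)m_{ij}\le\kappa$. Thus $\mathbf E\le\kappa\mathbf M$ entrywise, and Lemma 3.1 gives $1\le\kappa\,\rho(\mathbf M)$. ∎

**Theorem 3.3.** *Assume (A1)–(A2). For $\mathbf Z$ and $\mathbf P$ as in Proposition 3.2,*

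$$
\kappa_2(\mathbf Z\mathbf K\mathbf P)\ge\frac{R^{1/(2r)}}{3d\,\Gamma^2}.
$$

*Proof.* We may assume $q=R^{1/r}>1$. Choose every coordinate of $\boldsymbol\lambda^i$ within a factor $\Gamma$ of $t_i=\lambda_-q^i$. Then $\mu_i+\nu_i\le d\Gamma t_i$ and $\mu_i+\nu_j\ge\max(t_i,t_j)/\Gamma$. Hence $M_{ij}\le d\Gamma^2q^{-|i-j|/2}$, and the row sums give

$$
\rho(\mathbf M)\le\frac{2d\Gamma^2}{\sqrt q-1}.
$$

By Proposition 3.2, $\sqrt q\le1+2d\Gamma^2\kappa\le3d\Gamma^2\kappa$. ∎

### 3.3. The sharp constant

**Theorem 3.4.** *For the LGL Laplacian in two dimensions and every fixed $r\ge1$,*

$$
\kappa_r^\star\sim\frac14\Big(\frac{2N^2}{\pi^2}\Big)^{1/r}.
$$

*Proof.* Here $\lambda_-=\eta_1$ and $\lambda_+=\eta_n$. Put $Q=(4R)^{1/r}$. By (2.2), it suffices to prove $\kappa_r^\star\sim\sqrt Q/4$.

For the upper bound we use the classical ADI construction [14, 18], with shifts $p_s=\frac12\lambda_-Q^{s-1/2}$, $1\le s\le r$. Set

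$$
\psi_s(\lambda)=\prod_{l=1}^s\frac{p_l-\lambda}{p_l+\lambda},\qquad
f(\lambda,\mu)=\sum_{s=1}^r\frac{2p_s\,\psi_{s-1}(\lambda)\psi_{s-1}(\mu)}{(\lambda+p_s)(\mu+p_s)},
$$

with $\psi_0=1$. The sum telescopes to $(\lambda+\mu)f(\lambda,\mu)=1-\psi_r(\lambda)\psi_r(\mu)$. For $\lambda\in[\lambda_-,\lambda_+]$ we have

$$
\sum_{s=1}^r\min\Big(\frac\lambda{p_s},\frac{p_s}\lambda\Big)\ge\frac2{\sqrt Q}.
$$

Below $p_1$ and above $p_r$, this follows from $\lambda_-/p_1=p_r/\lambda_+=2/\sqrt Q$. Between consecutive shifts, it follows from the arithmetic–geometric mean inequality. Since $(1-t)/(1+t)\le e^{-2t}$ on $[0,1]$, we obtain $|\psi_r|\le e^{-4/\sqrt Q}$. Lemma 2.2(a) gives

$$
\kappa_r^\star\le\coth\big(4/\sqrt Q\big)\sim\sqrt Q/4.
$$

For the lower bound, the case $r=1$ is contained in Theorem 2.3. Let $r\ge2$. By Lemma 2.1(c), there are eigenvalues

$$
\mu_0=\lambda_-,\qquad\mu_i\sim\tfrac12\lambda_-Q^i\quad(0<i<r),\qquad\mu_r=\lambda_+=\tfrac14\lambda_-Q^r.
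$$

Apply Proposition 3.2 with $\nu_i=\mu_i$. The matrix $\frac12\sqrt Q\,\mathbf M$ converges to the symmetric tridiagonal matrix with zero diagonal and off-diagonal $(\sqrt2,1,\dots,1,\sqrt2)$. This limit has the positive eigenvector $(1,\sqrt2,\dots,\sqrt2,1)^\intercal$ with eigenvalue $2$. Thus $\rho(\mathbf M)\sim4/\sqrt Q$, as required. ∎

**Remark 3.1.** For fixed $r$, the freedom to use complex or noncommuting factors and an arbitrary tensor-product test basis does not improve on ADI, even in the leading constant.

## 4. Optimal conditioning in three and more dimensions

For $d\ge3$, the exponent $1/(2r)$ in Theorem 3.3 is not sharp. We now show that the correct exponent is $(d-1)/(dr)$. All statements in this section also hold for $d=2$.

### 4.1. Construction from shifted Birkhoff bases

Let $q=R^{1/r}$, and define

$$
p_s=\lambda_-q^{\,s-1/d},\qquad
\mathbf P_r=\Big(\sum_{s=1}^rp_s^{\,d-1}\bigotimes_{k=1}^d(\mathbf A_k+p_s\mathbf I)^{-1}\Big)\mathbf J^{-1}. \tag{4.1}
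$$

In the collocation case, (2.4) shows that this is a diagonally scaled sum of $r$ tensor products of shifted Birkhoff bases.

**Theorem 4.1.** *Under (A1), for every $r\ge1$,*

$$
\kappa_2(\mathbf J\mathbf K\mathbf P_r)\le2^dr\,R^{\frac{d-1}{dr}},\qquad
\kappa_r^\star\le2^{d+2}(2d+1)\,R^{\frac{d-1}{dr}}.
$$

*The second bound is also achieved with $\mathbf Z=\mathbf J$.*

*Proof.* Put $\theta=1-1/d$. The eigenvalues of the symmetric matrix $\mathbf J\mathbf K\mathbf P_r$ are $\sum_sg_s(\boldsymbol\lambda)$, where

$$
g_s(\boldsymbol\lambda)=\frac{|\boldsymbol\lambda|/p_s}{\prod_k(1+\lambda_k/p_s)}\le\min\Big(1,\frac{|\boldsymbol\lambda|}{p_s}\Big).
$$

In particular, they are at most $r$. Given $\boldsymbol\lambda$, let $s\ge1$ be the smallest index with $\max_k\lambda_k\le\lambda_-q^s$. Then $y=\max_k\lambda_k/p_s$ lies in $[q^{-\theta},q^{1/d}]$, and

$$
g_s(\boldsymbol\lambda)\ge\frac y{(1+y)^d}\ge2^{-d}\min(y,y^{1-d})\ge2^{-d}q^{-\theta}. \tag{4.2}
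$$

This proves the first bound.

For the second, multiply each one-variable factor of the $l$th term by the indicator of $\{\lambda\le\lambda_-q^l\}$. With $s$ as above, the terms $l<s$ vanish and (4.2) still holds. For $l>s$ we have $g_l\le d\,q^{-(l-s-1)}$. If $q\ge2$, the sum is therefore at most $2d+1$, and Lemma 2.2(a) gives the bound $2^d(2d+1)q^\theta$.

If $q<2$, use only $r'=\max(1,\lfloor\log_2R\rfloor)\le r$ terms. Then $R^{1/r'}<4$, and either $R^{1/r'}\ge2$ or $r'=1$. One of the two preceding estimates gives $\kappa_r^\star\le2^{d+2}(2d+1)$. ∎

### 4.2. The matching lower bound

We say that $\mathbf P$ has *multilinear rank* (or Tucker rank) at most $(r_1,\dots,r_d)$ if $\mathbf P\in\mathcal V_1\otimes\cdots\otimes\mathcal V_d$ for spaces of $n\times n$ matrices with $\dim\mathcal V_k\le r_k$. Kronecker rank at most $r$ implies multilinear rank at most $(r,\dots,r)$.

The main obstacle is cancellation between large terms in a representation of $\mathbf P$. The first lemma removes it. It shows that every finite-dimensional space of functions has a stable basis whose elements are dominated by resolvents. The device, simultaneous diagonalisation of two norms, is standard in interpolation theory.

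**Lemma 4.2.** *Let $U$ be a complex space of dimension $m\ge1$ of row-vector-valued functions on a finite subset of $(0,\infty)$. Then $U$ has a basis $\phi_1,\dots,\phi_m$, with dual basis $\ell_1,\dots,\ell_m$, and there are numbers $p_s>0$ such that*

$$
\|\phi_s(\lambda)\|\le\min(1,p_s/\lambda), \tag{4.3}
$$

$$
|\ell_s(f)|\le\sqrt m\,\max_\lambda w(\lambda)\|f(\lambda)\|,\qquad f\in U, \tag{4.4}
$$

*for each of the two weights $w(\lambda)=1$ and $w(\lambda)=\lambda/p_s$.*

*Proof.* For $j=0,1$, let $\|f\|_{(j)}=\max_\lambda\lambda^j\|f(\lambda)\|$. John's theorem [9], in its standard complex form, provides inner-product norms $|\cdot|_j$ on $U$ with

$$
\|f\|_{(j)}\le|f|_j\le\sqrt m\,\|f\|_{(j)}.
$$

Choose a basis that is orthonormal for $|\cdot|_0$ and orthogonal for $|\cdot|_1$, and put $p_s=|\phi_s|_1$. This gives (4.3). Orthogonality gives $|\ell_s(f)|\le|f|_0$ and $p_s|\ell_s(f)|\le|f|_1$, and (4.4) follows. ∎

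The numbers $p_s$ act as shifts, but those in different directions need not be aligned as they are in (4.1). The second lemma shows that no arrangement of the shifts covers a longer range of scales.

**Lemma 4.3.** *Let $Y_1,\dots,Y_d\subset\mathbb R$ be finite and nonempty, and let $\varepsilon\ge0$. For $\boldsymbol y\in Y_1\times\cdots\times Y_d$, put*

$$
e_{\boldsymbol y}(\tau)=\max_ky_k-\tau+\sum_{k=1}^d(\tau-y_k)_+.
$$

*Suppose that every $\tau$ in a closed interval of length $L$ satisfies $e_{\boldsymbol y}(\tau)\le\varepsilon$ for some $\boldsymbol y$. Then*

$$
(d-1)L\le\varepsilon\sum_{k=1}^d\#Y_k.
$$

*Proof.* After a translation, the interval is $[0,L]$. Write $b(\boldsymbol y)=\max_ky_k$. Replacing each $y_k$ by the largest element of $Y_k$ not exceeding $b(\boldsymbol y)$ does not increase $e_{\boldsymbol y}$. We use only tuples of this form. Such a tuple is determined by $b(\boldsymbol y)$, and its coordinates are nondecreasing functions of $b(\boldsymbol y)$.

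By convexity, $I(\boldsymbol y)=\{\tau:e_{\boldsymbol y}(\tau)\le\varepsilon\}$ is a closed interval. If it is nonempty, its left endpoint is $b(\boldsymbol y)-\varepsilon$. Indeed, $e_{\boldsymbol y}(\tau)\ge b(\boldsymbol y)-\tau$ excludes smaller points. Also, $e_{\boldsymbol y}\ge b(\boldsymbol y)-\min_ky_k$ forces $b(\boldsymbol y)-\varepsilon\le\min_ky_k$, so that $e_{\boldsymbol y}(b(\boldsymbol y)-\varepsilon)=\varepsilon$.

Take a minimal cover of $[0,L]$ by intervals $I(\boldsymbol y^1),\dots,I(\boldsymbol y^m)$, ordered so that $b_j=b(\boldsymbol y^j)$ increases. By minimality,

$$
b_1\le\varepsilon,\qquad\tau_j:=b_{j+1}-\varepsilon\in I(\boldsymbol y^j)\quad(j<m),\qquad L\in I(\boldsymbol y^m).
$$

Consider $\Psi_j=\sum_ky_k^j-b_j$. Initially, $\Psi_1\le(d-1)\varepsilon$. Let $T_j$ be the set of coordinates that change from $\boldsymbol y^j$ to $\boldsymbol y^{j+1}$, and let $n_j=\#T_j$. Each new coordinate is at most $b_{j+1}=\tau_j+\varepsilon$. Therefore

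$$
\begin{aligned}
\Psi_{j+1}-\Psi_j&\le(n_j-1)b_{j+1}+b_j-\sum_{k\in T_j}y_k^j\\
&=(n_j-1)\varepsilon+(b_j-\tau_j)+\sum_{k\in T_j}(\tau_j-y_k^j)\\
&\le(n_j-1)\varepsilon+e_{\boldsymbol y^j}(\tau_j)\le n_j\varepsilon.
\end{aligned}
$$

The $k$th coordinate changes at most $\#Y_k-1$ times. Summing over $j$ gives $\Psi_m\le\varepsilon\big(\sum_k\#Y_k-1\big)$. Finally,

$$
\varepsilon\ge e_{\boldsymbol y^m}(L)\ge b_m-L+\sum_k(L-y_k^m)=(d-1)L-\Psi_m.
$$

The last two inequalities prove the lemma. ∎

We can now prove the main lower bound.

**Theorem 4.4.** *Assume (A1)–(A2). Let $\mathbf Z=\bigotimes_k\mathbf Z_k$ and $\mathbf P$ be invertible, with $\mathbf P$ of multilinear rank at most $(r_1,\dots,r_d)$. Then*

$$
\kappa_2(\mathbf Z\mathbf K\mathbf P)\ge\frac{R^{(d-1)/(r_1+\cdots+r_d)}}{d\,\Gamma^{d+1}(r_1\cdots r_d)^{3/2}}. \tag{4.5}
$$

*Proof.* Let $F$ and $\kappa$ be as in Lemma 2.2(b), and put $\bar r=r_1\cdots r_d$. Then $F\in U_1\otimes\cdots\otimes U_d$, where

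$$
U_k=\{\lambda\mapsto\boldsymbol u_k(\lambda)\mathbf X:\ \mathbf X\in\mathcal V_k\},\qquad1\le\dim U_k\le r_k.
$$

Apply Lemma 4.2 to each $U_k$, obtaining $\phi_{k,s}$, $\ell_{k,s}$ and $p_{k,s}$. With $\boldsymbol s=(s_1,\dots,s_d)$, expand

$$
F(\boldsymbol\lambda)=\sum_{\boldsymbol s}c_{\boldsymbol s}\bigotimes_k\phi_{k,s_k}(\lambda_k),\qquad
c_{\boldsymbol s}=\Big(\bigotimes_k\ell_{k,s_k}\Big)F. \tag{4.6}
$$

We first bound the coefficients. Fix $\boldsymbol s$, and choose $j$ so that $p_{j,s_j}=\max_kp_{k,s_k}$. Use (4.4) with $w_j(\lambda)=\lambda/p_{j,s_j}$ and with $w_k=1$ for $k\ne j$. By the Hahn–Banach theorem, there are column vectors $\boldsymbol\xi_k(\lambda)$ such that

$$
\ell_{k,s_k}(f)=\sum_{\lambda\in\Lambda_k}w_k(\lambda)f(\lambda)\boldsymbol\xi_k(\lambda)\quad(f\in U_k),\qquad
\sum_{\lambda\in\Lambda_k}\|\boldsymbol\xi_k(\lambda)\|\le\sqrt{r_k}.
$$

It follows that

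$$
c_{\boldsymbol s}=\sum_{\boldsymbol\lambda\in\Lambda}\frac{\lambda_j}{p_{j,s_j}}\,F(\boldsymbol\lambda)\bigotimes_k\boldsymbol\xi_k(\lambda_k).
$$

The upper bound in (2.3) gives $\lambda_j\|F(\boldsymbol\lambda)\|\le\kappa$. Hence

$$
|c_{\boldsymbol s}|\le\frac{\bar r^{1/2}\kappa}{\max_kp_{k,s_k}}. \tag{4.7}
$$

Now fix $t\in[\lambda_-,\lambda_+]$, and choose $\lambda_k\in\Lambda_k\cap[t/\Gamma,\Gamma t]$ for every $k$. The sum in (4.6) has at most $\bar r$ terms. The lower bound in (2.3), together with (4.3) and (4.7), yields

$$
1\le d\Gamma t\,\|F(\boldsymbol\lambda)\|\le d\,\Gamma^{d+1}\bar r^{3/2}\kappa\,\max_{\boldsymbol s}\bigg[\frac t{\max_kp_{k,s_k}}\prod_k\min\Big(1,\frac{p_{k,s_k}}t\Big)\bigg].
$$

With $\tau=\log t$ and $y_k=\log p_{k,s_k}$, the bracket equals $\exp(-e_{\boldsymbol y}(\tau))$. Thus Lemma 4.3 applies with

$$
Y_k=\{\log p_{k,s}\}_s,\qquad L=\log R,\qquad\varepsilon=\log\big(d\,\Gamma^{d+1}\bar r^{3/2}\kappa\big).
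$$

It gives $(d-1)\log R\le\varepsilon\,(r_1+\cdots+r_d)$, which is (4.5). ∎

### 4.3. Consequences for collocation

**Corollary 4.5.** *Let $\mathbf K$ be the LGL collocation matrix of $\mathcal L_0$ in dimension $d\ge2$. There are $c,C>0$, depending only on $d$ and $\beta/\alpha$, such that for all $N\ge2$ and $r\ge1$,*

$$
c\,\max\Big(N^{2/r},\ r^{-3d/2}N^{\frac{4(d-1)}{dr}}\Big)\le\kappa_r^\star\le C\,N^{\frac{4(d-1)}{dr}}.
$$

*The same bounds hold if $\mathbf P$ ranges over all invertible matrices of multilinear rank at most $(r,\dots,r)$. For ranks $r=r(N)$, the optimum remains bounded if and only if $\liminf_{N\to\infty}r(N)/\log N>0$.*

*Proof.* By (2.2), $R/N^4$ lies between two positive constants that depend only on $\beta/\alpha$. Multilinear rank at most $(r,\dots,r)$ implies rank at most $r$ across the cut that separates the first direction from the others. Theorems 3.3, 4.1 and 4.4 now give the bounds, and the last assertion follows from them. ∎

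With the diagonal scaling $\mathbf Z=\mathbf J$ fixed, the result extends to non-separable operators.

**Corollary 4.6.** *Let $\mathbf A_{\rm L}$ be the LGL collocation matrix, with Dirichlet conditions, of one of the following operators:*

*(a) $\mathcal L_0+V$ in any dimension $d\ge2$, where the function $V$ is bounded and nonnegative;*

*(b) $-\sum_{i,j=1}^2a_{ij}\partial_i\partial_j$, where $(a_{ij})$ is $C^1$, symmetric and positive definite on $[-1,1]^2$. In this case, define $a_k$ by averaging $a_{kk}$ over the other variable.*

*Then the infimum of $\kappa_2(\mathbf J\mathbf A_{\rm L}\mathbf P)$ over invertible $\mathbf P$ of Kronecker rank at most $r$ satisfies the bounds of Corollary 4.5, with constants depending on the operator.*

*Proof.* The bounds of Corollary 4.5 remain valid with $\mathbf Z=\mathbf J$ fixed. It therefore suffices to find $c_1,c_2>0$, independent of $N$, such that

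$$
c_1\|\mathbf J\mathbf K\boldsymbol v\|\le\|\mathbf J\mathbf A_{\rm L}\boldsymbol v\|\le c_2\|\mathbf J\mathbf K\boldsymbol v\|\qquad\text{for all }\boldsymbol v.
$$

In case (b), this is exactly [10, Lemma A.1]. In case (a), both $\mathbf J\mathbf K\mathbf J^{-1}$ and $\mathbf J\mathbf A_{\rm L}\mathbf J^{-1}$ are symmetric with eigenvalues at least $d\lambda_-$, and their difference has norm at most $\sup V$. Each norm is thus at most $1+\sup V/(d\lambda_-)$ times the other. By Lemma 2.1(a), $\lambda_-$ is bounded away from zero. ∎

**Remark 4.1.** Theorems 3.3, 4.1 and 4.4 use only (A1)–(A2), so they apply to other discretisations. For example, the standard second-difference matrix has eigenvalues $4\sin^2(j\pi/(2n+2))$, whose consecutive ratios are at most $4$. For the finite-difference Laplacian and fixed $r$, the optimum therefore has exact order $n^{2(d-1)/(dr)}$.

## 5. Conclusion

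The failure of the tensor-product Birkhoff basis observed in [10] is shared by every basis of bounded Kronecker rank, whichever tensor-product test basis accompanies it. For separable, uniformly elliptic operators and fixed $r$, the best order is $N^{4(d-1)/(dr)}$, and shifted Birkhoff bases attain it. Uniform conditioning requires rank of order at least $\log N$. These statements concern singular values, and we make no claim about the optimal number of GMRES iterations.

Two questions remain open.

**(i)** We have required $\mathbf Z$ to be a single Kronecker product. We do not know whether bounded condition numbers become possible when both $\mathbf Z$ and $\mathbf P$ have bounded Kronecker rank greater than one.

**(ii)** For $d\ge3$ and $r\ge2$, we have found the exponent but not the leading constant. We also do not know whether the factor $r^{-3d/2}$ in (1.3) can be removed.

## Appendix. Proof of Lemma 2.1

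### A.1. The characteristic equations

We follow the derivation of Gottlieb and Lustman [5] for Chebyshev nodes. A number $\lambda\ne0$ is an eigenvalue of $-\mathbf D^{(2)}$ exactly when $u''+\lambda u$ is divisible by $L_N'$ for some nonzero $u\in\mathbb P_N^0$. We may take $u$ even or odd. Then $u''+\lambda u$ is a nonzero multiple of $v_1=L_N'$ or of $v_2=xL_N'$.

The unique polynomial solution of $u''+\lambda u=v_j$ is $\sum_k(-1)^k\lambda^{-k-1}v_j^{(2k)}$. It has the same degree and parity as $v_j$. The eigenvalues are therefore exactly the zeros of

$$
\chi_j(\lambda)=\sum_{k\ge0}(-1)^k\lambda^{-k}v_j^{(2k)}(1),\qquad j=1,2.
$$

Put $\sigma=N(N+1)/2$ and

$$
c_k=L_N^{(k)}(1)=\frac1{k!}\prod_{l=0}^{k-1}\Big(\sigma-\frac{l(l+1)}2\Big).
$$

Then $v_1^{(2k)}(1)=c_{2k+1}$ and $v_2^{(2k)}(1)=c_{2k+1}+2kc_{2k}$.

### A.2. The extreme eigenvalues

We have $0\le c_k\le\sigma^k/k!$, and $c_k\sim\sigma^k/k!$ for fixed $k$. Hence both polynomials $z\mapsto\sigma^{-1}\chi_j(\sigma^2/z^2)$ converge to $(\sin z)/z$, locally uniformly in $\mathbb C$. By Hurwitz's theorem, the smallest modulus of their zeros tends to $\pi$. Thus $\eta_n\sim\sigma^2/\pi^2\sim N^4/(4\pi^2)$.

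By (2.1), $\eta_1$ is the minimum of $\|u'\|_{L^2}^2/(\boldsymbol u^\intercal\mathbf W\boldsymbol u)$ over nonzero real $u\in\mathbb P_N^0$. Testing with fixed polynomials that approximate $\cos(\pi x/2)$ in $H_0^1$ gives $\limsup\eta_1\le\pi^2/4$.

For the reverse inequality, let $\hat u_N$ be the coefficient of $L_N$ in $u$. The LGL rule is exact up to degree $2N-1$ and assigns the value $2/N$ to $L_N^2$. The coefficient of $L_{N-1}$ in $u'$ is $(2N-1)\hat u_N$, so $\|u'\|_{L^2}^2\ge2(2N-1)\hat u_N^2$. With the Poincaré inequality, this gives

$$
\boldsymbol u^\intercal\mathbf W\boldsymbol u\le\|u\|_{L^2}^2+\frac2N\hat u_N^2\le\Big(\frac4{\pi^2}+\frac1{N(2N-1)}\Big)\|u'\|_{L^2}^2.
$$

This proves (a).

### A.3. Gaps in the spectrum

For $\omega>0$, let $y(\omega)=\sum_{k=0}^Nc_k(\mathrm i/\omega)^k$. Then $\operatorname{Im}y(\omega)=\chi_1(\omega^2)/\omega$. Thus $\omega^2$ is an eigenvalue whenever $y(\omega)$ is real.

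We use three standard facts about the spherical Hankel function $h_N^{(1)}$ [4, §§10.49–10.50]:

- the explicit formula $g(\omega):=e^{\mathrm i\omega}y(\omega)=\mathrm i^{N+1}\omega h_N^{(1)}(\omega)$;
- the Wronskian identity $\operatorname{Im}(\bar g g')=1$;
- the modulus formula

$$
|g(\omega)|^2=\sum_{k=0}^N\frac{(2k)!\,(N+k)!}{4^k(k!)^2(N-k)!}\,\omega^{-2k}\ge1+\frac\sigma{\omega^2}.
$$

A continuous argument $\varphi$ of $y$ therefore satisfies

$$
-\varphi'(\omega)=1-|g(\omega)|^{-2}\ge\frac\sigma{\omega^2+\sigma}.
$$

Put $\delta=\pi(4\omega/\sigma+1/\omega)$. If $\delta\le1$, then $\varphi$ decreases by at least $\delta\omega\sigma/(4\omega^2+\sigma)=\pi$ on $[\omega,(1+\delta)\omega]$. Consequently $[\omega^2,(1+\delta)^2\omega^2]$ contains an eigenvalue.

For $\omega=\sqrt{t_N}$ we have $\delta\to0$, which proves (c). Moreover, $\delta\le1$ whenever $2\pi\le\omega\le\sigma/(8\pi)$. Every $t$ with $4\pi^2\le t\le\sigma^2/(64\pi^2)$ is thus within a factor $4$ of an eigenvalue. By (a), every other $t\in[\eta_1,\eta_n]$ is within an absolute constant factor of $\eta_1$ or $\eta_n$. This proves (b). ∎

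The formulas for Legendre polynomials and LGL quadrature used above can be found in [13, Chapter 3].
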